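# Global Probabilistic Explanations under Arbitrary Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A global probabilistic explanation is a set of features that nearly determines the prediction of a black-box classifier on a random input. Koriche and Bounia showed that near-optimal explanations of size $k$ can be learned in fixed-parameter time when the features are independent. They asked what happens for distributions given by probabilistic circuits or Bayesian networks. For circuits, keeping the size at $k$ is W[1]-hard, so the question is how many additional features dependence costs.

We show that the cost is polylogarithmic. For every smooth and decomposable circuit of size $n$, a fixed-parameter algorithm finds $(\log n)^{O(\log k)}$ features whose error is at most $\epsilon$ above that of the best $k$ features. It needs no assumption on width, mixing, support or alphabet size. Allowing time $n^{O(r)}$ lowers the exponent to $O(\log k/\log r)$. For structured circuits, which include hidden Markov models, polynomial time suffices to reach the exponent $O(\log k/\log\log k)$. If sparse parities are hard to detect, then this last exponent is optimal, the trade-off is optimal for $\log k\le r\le\sqrt k$, and general Bayesian networks require polynomially many features.

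## 1 Introduction

Classifiers now take part in decisions that have to be justified, and a basic form of justification is a short list of the features that determine the model's behavior. Formal explainability makes this precise as follows [1, 14]. Given a classifier $f$ on $d$ features and an input distribution $\mathcal D$, the *global relevance error* of a set $K\subseteq[d]$ is

$$\mathsf{err}(K)=\mathbb P_{x\sim\mathcal D,\ z\sim\mathcal D(\cdot\mid z_K=x_K)}\,[f(x)\ne f(z)].\tag{1}$$

We write $\mathrm{opt}_k$ for the least error of a set of at most $k$ features.

The distribution matters as much as the classifier. Consider a diagnostic model that reads hundreds of laboratory measurements. If the measurements are treated as independent, no small set of them may say much about the prediction. In real patients they are driven by a few underlying conditions, and a handful of tests may reveal those conditions. The best explanation may even contain a test that the model never reads.

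Existing guarantees concern two special kinds of distribution. Bassan, Huang and Katz [1] give approximation algorithms for empirical distributions. Koriche and Bounia [14] treat product distributions with full support, for which they find $k$ features of error at most $\mathrm{opt}_k+\epsilon$ in fixed-parameter time. They leave open the extension to probabilistic circuits and Bayesian networks. Probabilistic circuits [9] are a natural target. They include product distributions, empirical distributions, hidden Markov models, networks of bounded treewidth, and mixtures of all of these.

The literal extension is ruled out by a known result. On an explicit list of labeled points, it is W[1]-hard to decide whether some $k$ features determine the label or every function of $k$ features has accuracy at most $0.51$ [3, Theorem 1.7]. The uniform distribution on such a list is a small circuit. Even a large loss in relevance therefore does not make the problem tractable, and the explanation must be allowed to grow. We ask by how much.

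The table summarizes our answer. Here $n$ is the circuit size and $F$ denotes a function of $k$ and $\epsilon$ only. Each algorithm uses membership queries to $f$ and achieves error at most $\mathrm{opt}_k+\epsilon$. The last column assumes the hardness of sparse parities.

| Circuits | Time | Number of features returned | Necessary exponent of $\log n$ |
|---|---|---|---|
| all | $F\cdot n^{O(1)}$ | $(\log n)^{O(\log k)}$ | $\Omega(\log k/\log\log k)$ |
| all, with $\log k\le r\le\sqrt k$ | $F\cdot n^{O(r)}$ | $F\cdot(\log n)^{O(\log k/\log r)}$ | $\Omega(\log k/\log r)$ |
| structured | $\mathrm{poly}(n,1/\epsilon)$ | $(k\epsilon^{-1}\log n)^{O(\log k/\log\log k)}$ | $\Omega(\log k/\log\log k)$ |

Under the same assumption, general Bayesian networks require more than $d^{0.33}$ features, even when exact inference in them is easy. Tractable inference alone thus does not account for the positive results.

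The main difficulty is that a general circuit has no fixed factorization. Which features are conditionally independent is itself random, and it is hidden from an observer. Our algorithm selects *pivot* features, whose latent histories capture the relevant behavior of $f$. It then collects observable features until no $k$ further ones carry much information about those histories. A gluing lemma reduces this task to smaller sets, although each hidden state splits the features differently. A reweighting scheme keeps the total branching of the resulting recursion polynomial in $d$.

## 2 Related Work

For product distributions, global relevance is supermodular [1] and is an affine function of the Fourier energy carried by $K$ [14]. The algorithm of [14] recovers the large Fourier coefficients and discards features of small low-degree influence, following Gopalan, Kalai and Klivans [10]. Heidari and Khardon [12] extend Fourier recovery to Bayesian networks. In their basis, a function of few features can have coefficients on many other features, so the pruning argument does not carry over. For local explanations under the uniform distribution, Blanc, Lange and Tan [4] also obtain efficiency by allowing larger explanations.

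Under dependent features, Wang, Khosravi and Van den Broeck [20] use circuits to search heuristically for local explanations. Choi, Darwiche and Van den Broeck [8] select features for decision robustness by exact search. Approximation guarantees are known when the features are independent given the target [15], and for Gaussian fields of bounded treewidth [16]. Neither setting covers an arbitrary black-box label. We know of no earlier fixed-parameter guarantee for general circuits.

Several ingredients of our proofs are borrowed. Lemma 1 is the depth reduction of Valiant et al. [19], developed for multilinear circuits in [18] and for probabilistic circuits in [21]. Conditioning until an entropy stops decreasing is the idea behind correlation rounding [17]. Our search combines recursive greedy selection [7] with iterative reweighting [5]. Comparing two different factorizations, as in Lemma 3, is in the spirit of identity tests for branching programs with different variable orders [11]. Lemma 5 is a latent-variable form of influence pruning [10, 14]. The lower bound composes a gadget with itself, as one composes secret-sharing schemes [2].

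## 3 A Latent-Path Framework

Features take values in finite alphabets. We write $X\sim\mathcal D$ and $Y=f(X)\in\{-1,+1\}$.

A *probabilistic circuit* is a rooted acyclic graph in which each gate represents a distribution over a nonempty set of features, called its *scope*. An input gate is an explicit distribution over one feature. A sum gate is a convex combination of children with equal scopes (*smoothness*). A product gate is a product of children with disjoint scopes (*decomposability*). The root represents $\mathcal D$, and the size $n$ counts edges and table entries. The circuit is *structured* if there is a binary tree with leaf set $[d]$ such that every product gate splits its scope exactly as some node of that tree does.

Arithmetic operations, random draws and membership queries have unit cost. We assume $2\le k\le d\le n$ and $n\ge8$. Logarithms are natural, and $\mathrm{TV}$ denotes total variation distance.

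### 3.1 Balanced Derivations

A *grammar* is a finite set of states, each with a nonempty scope. A state with scope $\{a\}$ draws a value of feature $a$. Any other state draws a *rule*, which is a tuple of at most three states whose scopes partition its own. Starting from an initial state with scope $[d]$ and making all draws independently produces a random tree, the *derivation*, together with an input $X$. The rule or value drawn at a node is its *choice*. We write $\mathrm{sc}(v)$ for the scope of a gate, state or node $v$.

**Lemma 1.** A circuit of size $n$ can be converted in polynomial time into a grammar for $\mathcal D$ with $n^{O(1)}$ states and rules, whose derivations have depth less than $H=O(\log d)$. If the circuit is structured, all derivations have the same tree of scopes.

An *observation* is a conjunction of conditions of the form "$X_a=x$" or "the node of depth $t$ whose scope contains $a$ makes choice $z$". We use two facts about observations.

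- **(O1)** Dynamic programming over pairs (state, depth) computes the probability of an observation, and samples a derivation conditioned on it, in polynomial time.
- **(O2)** Suppose that an observation fixes the choices of all proper ancestors of some nodes with disjoint scopes. Given the observation, the subtrees at these nodes and the rest of the derivation are mutually independent. Indeed, they are independent once the ancestors are fixed, and each further condition concerns only one of them.

The *latent path* $Z_a$ is the list of rules on the branch leading to feature $a$. For a set $A$ of *pivots*, let $Z_A=(Z_a)_{a\in A}$. Its entropy is $O(|A|\log^2 n)$. A node is *$A$-free* if its scope is disjoint from $A$. The value of $Z_A$ determines the maximal $A$-free nodes, and their scopes partition $[d]\setminus A$. By (O2), these blocks of features are independent given $(Z_A,X_L)$, for every $L\subseteq[d]$.

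We measure what the features in $J$ add to those in $L$ about a random variable $V$ by

$$\Delta(V;J\mid L)=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(V\mid X_{J\cup L}),\mathrm{law}(V\mid X_L)\big)=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(X_J\mid V,X_L),\mathrm{law}(X_J\mid X_L)\big).$$

Both expressions equal the distance between the joint law and the law in which $V$ and $X_J$ are made independent given $X_L$. We omit $L$ when it is empty.

**Lemma 2.**

1. If $L\subseteq L'$ and $V$ is a function of $V'$, then $\Delta(V;J\mid L)\le\Delta(V;L'\mid L)+\Delta(V';J\mid L')$.
2. Adding $J$ to $L$ lowers the conditional entropy of $V$ given $X_L$ by at least $2\Delta(V;J\mid L)^2$.
3. If $V$ is a tuple of latent paths or of features, then $\Delta(V;J\mid L)$ can be estimated within $\xi$, with failure probability $\beta$, in time $\mathrm{poly}(n,1/\xi,\log(1/\beta))$.

The next lemma holds for any joint distribution. It says that a set is uninformative about $V$ if $V$ splits it into independent pieces and all possible pieces are uninformative. The split may depend on $V$.

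**Lemma 3 (Gluing).** Suppose that each value $v$ of $V$ comes with a partition $\pi(v)$ of $J$ whose blocks are independent given $V=v$. Let $\mathcal J$ be a family of subsets of $J$ that is closed under taking subsets. Then

$$\Delta(V;J)\le 2\,\mathbb P[\pi(V)\not\subseteq\mathcal J]+6\sum_{I\in\mathcal J}\Delta(V;I).$$

### 3.2 The Saturation Algorithm

Given pivots $A$, we want a small set $L$ such that $\Delta(Z_A;K\mid L)$ is small whenever $|K|\le k$. Lemma 3 suggests guessing further pivots that split $K$, and then recursing on the pieces. Guessing even one pivot at each of $\log k$ levels would cost $d^{\log k}$. We therefore maintain a distribution $\mu$ over features, and make progress either by splitting the unknown set or by concentrating $\mu$ on it.

Fix an integer $2\le r\le k$ and a sufficiently large absolute constant $c_0$. Set

$$\ell=\Big\lfloor\frac{2\log k}{\log r}\Big\rfloor+1,\qquad \xi=\frac{\epsilon}{8\cdot11^{\ell}(\ell+1)^k},\qquad Q=\Big\lceil\frac{c_0\log n}{\xi}\Big\rceil,\tag{2}$$

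$$\theta=\frac{\log k}{\log d},\qquad \eta=\frac1{16rQ},\qquad \kappa=\min\{1,\theta\log Q\}.$$

For a distribution $\mu$ with full support on $[d]$, the *weight* of a set $J$ is

$$w_\mu(J)=\sum_{a\in J}\mu(a)^{-\theta}.$$

Every nonempty set has weight at least $1$. Under the uniform distribution, a set of at most $k$ features has weight at most $k^2<r^\ell$.

For a distribution $\nu$ on $[d]$, let $A(\nu)$ be a greedy hitting set for those scopes of states that have $\nu$-measure greater than $\eta$. Every $A(\nu)$-free node then has a scope of measure at most $\eta$.

The *successors* of $\nu$ are obtained as follows. Draw $Q^4$ independent derivations. In each one, group the scopes of the maximal $A(\nu)$-free nodes into at most $1/\eta+1$ *cells* of measure at most $2\eta$. Each cell $C$ gives the successor

$$\nu_C=\Big(1-\frac1{8r}\Big)\nu+\frac1{8r}\,\nu(\cdot\mid C).$$

The *menu* of $\mu$ lists $\mu$ and all distributions reached from it in at most $\lceil4r\log r/\kappa\rceil$ successor steps.

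**Lemma 4.** We have $|A(\nu)|\le Q^2$, and the menu of $\mu$ has at most $Q^{O(r\log r)}d^{\,24r\log r/\log k}$ entries. Except with probability $e^{-Q^2}$ per entry, the following holds. For every $J$ with $|J|\le k$, some entry $\nu$ satisfies

$$\mathbb P\big[\text{some }A(\nu)\text{-free node }v\text{ has }w_\nu(J\cap\mathrm{sc}(v))>w_\mu(J)/r\big]\le\xi.\tag{3}$$

> **Algorithm 1: $\mathrm{Saturate}(i,\mu,A,L)$, where $A\subseteq L$**
>
> 1. If $i=0$, return $L$. Otherwise compute the menu of $\mu$.
> 2. For each entry $\nu$, compute $L_\nu=\mathrm{Saturate}(i-1,\nu,A\cup A(\nu),L\cup A(\nu))$ and estimate $\Delta(Z_A;L_\nu\mid L)$ within $\xi$.
> 3. If some estimate is at least $2\xi$, replace $L$ by one such $L_\nu$ and go back to step 2. Otherwise return $L$.

This procedure makes no query to $f$.

**Theorem 1.** Let $A\subseteq L$ with $|A|\le Q$, and let $\mu$ be uniform. Suppose that all menus have the property of Lemma 4 and all estimates are accurate. Then $\mathrm{Saturate}(\ell,\mu,A,L)$ runs in time $Q^{O(r\log k)}n^{O(r)}$ and adds $Q^{O(\ell)}$ features to $L$. Its output $L^*$ satisfies

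$$\Delta(Z_A;K\mid L^*)\le\epsilon/8\quad\text{for all }|K|\le k.$$

## 4 A Circuit Explanation Algorithm

We now bring in the classifier. We first define an influence that indicates which pivots are needed, and then alternate between adding pivots and saturating.

### 4.1 Energy and Latent Influence

For random variables $U$ and $S$, define the *energy* and the *gain* by

$$\mathcal E(U)=\mathbb E\big[\mathbb E[Y\mid U]^2\big],\qquad G(S\mid U)=\mathcal E(U,S)-\mathcal E(U)=\mathbb E\big(\mathbb E[Y\mid U,S]-\mathbb E[Y\mid U]\big)^2.$$

If $Y'$ is a conditionally independent copy of $Y$ given $U$, then $\mathcal E(U)=\mathbb E[YY']$. By (O1), energies can therefore be estimated with membership queries whenever the values of $U$ are observations. The same identity shows that the characterization of [14] holds for every distribution:

$$\mathsf{err}(K)=\tfrac12\big(1-\mathcal E(X_K)\big).\tag{4}$$

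Let $R$ be the following random partial view of the derivation. Draw a depth $t$ uniformly from $\{0,\dots,H-1\}$, and *mark* each state independently with probability $1-1/k$. Then $R$ consists of $t$, the marks, all choices at depth less than $t$, and the choices of the nodes of depth $t$ whose states are marked. The *latent influence* of feature $a$ is

$$\mathrm{Inf}_a(A,L)=G(Z_a,X_a\mid Z_A,X_L,R).$$

These $d$ numbers control the gain of every small set.

**Lemma 5.** For all $A$, $L$ and $|K|\le k$,

$$G(X_K\mid Z_A,X_L)\le ekH\sum_{a\in K}\mathrm{Inf}_a(A,L).$$

The latent paths cannot be part of an explanation, but saturation lets us remove them.

**Lemma 6.** For all $A$, $L$ and $K$,

$$G(X_K\mid X_L)\le2\,G(X_K\mid Z_A,X_L)+8\,\Delta(Z_A;K\mid L).$$

### 4.2 Pivot Selection and Saturation

> **Algorithm 2: Circuit Explainer**
>
> 1. Set $A=L=\varnothing$ and $\zeta=\epsilon/(6ek^2H)$.
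> 2. Set $L\leftarrow\mathrm{Saturate}(\ell,\text{uniform},A,L\cup A)$.
> 3. Estimate $\mathrm{Inf}_a(A,L)$ within $\zeta$ for every $a\in[d]$.
> 4. If some estimate is at least $2\zeta$, add one such $a$ to $A$ and go back to step 2. Otherwise return $L$.

**Theorem 2.** There is an algorithm with the following guarantee. It is given a smooth and decomposable circuit of size $n$, membership queries to a classifier $f$, integers $2\le r\le k\le d$, and $\epsilon,\delta\in(0,1)$. With $Q$ as in (2), it returns a set $L$ such that, with probability at least $1-\delta$,

$$\mathsf{err}(L)\le\mathrm{opt}_k+\epsilon\qquad\text{and}\qquad|L|\le Q^{O(\log k/\log r)}\le F(k,\epsilon)\,(\log n)^{O(\log k/\log r)}.$$

Its running time is $Q^{O(r\log k)}n^{O(r)}\le F(k,\epsilon)\,n^{O(r)}$, times a polynomial in $\log(1/\delta)$. The function $F$ is computable and all implied constants are absolute.

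*Sketch of proof.* Each new pivot raises $\mathcal E(Z_A,X_L,R)\in[0,1]$ by at least $\zeta$, and enlarging $L$ never lowers it. The number of pivots is thus bounded independently of $|L|$. At termination, Lemma 5 and Theorem 1 bound the two terms of Lemma 6, and (4) gives the result. The full proof is in Appendix A.3. ∎

For $r=2$, the factor $F$ in the size can be moved into the running time.

**Corollary 1.** A set of $(\log n)^{O(\log k)}$ features with error at most $\mathrm{opt}_k+\epsilon$ can be found with probability $1-\delta$ in time $F(k,\epsilon)\,\mathrm{poly}(n,\log(1/\delta))$.

For structured circuits the tree of scopes is fixed, so solutions to subproblems can be stored and reused. This removes the exponential dependence on $k$ and improves the exponent.

**Theorem 3.** For structured circuits and $k\ge3$, a set of $(k\epsilon^{-1}\log n)^{O(\log k/\log\log k)}$ features with error at most $\mathrm{opt}_k+\epsilon$ can be found with probability $1-\delta$ in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

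*Sketch of proof.* Let $b\approx\sqrt{\log k}$. Fewer than $b$ nodes at any depth contain more than a $1/b$ fraction of the unknown set. Following these nodes for $H/b$ levels involves only $2^{O(H)}=d^{O(1)}$ possibilities. Each remaining piece is then $b$ times smaller or $H/b$ levels deeper, so $\log_bk+b$ stages suffice. At each stage, a greedy selection compresses all candidates into one small set. The full proof is in Appendix A.4. ∎

## 5 Lower Bounds

Our lower bounds use the following average-case assumption.

**Sparse Parity Hypothesis.** There is $\alpha>0$ such that, for every sufficiently large constant $q$, no randomized algorithm with running time $O(m^{\alpha q})$ solves the following task for all large $m$. The input consists of $\lceil\sqrt m\rceil$ uniform points of $\{0,1\}^m$ with binary labels. The algorithm must accept with probability at least $1/2$ if the labels are the parity of an unknown set of $q$ coordinates. It must accept with probability at most $1/10$ if the labels are uniformly random.

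This is a decision form of the long-standing problem of learning parities attribute-efficiently. With this number of examples, the known algorithms take time $m^{\Omega(q)}$ [6, 13].

**Theorem 4.** Under the Sparse Parity Hypothesis, there is a constant $c$ such that the following holds for all integers $r,h\ge1$ and $k\ge(crh)^h$. No algorithm with running time $O(n^r)$ can, on all structured circuits over Boolean features and all classifiers with $\mathrm{opt}_k=0$, return with probability $2/3$ a set of size $o((\log n)^h)$ and error at most $0.49$.

For large $k$ and $r=O(\sqrt k)$, we may take

$$h=\Omega\Big(\frac{\log k}{\log(r\log k)}\Big).$$

For constant $r$ this matches the exponent of Theorem 3, even against fixed-parameter algorithms. For $\log k\le r\le\sqrt k$ it matches the exponent of Theorem 2.

A simpler reduction covers general Bayesian networks.

**Proposition 1.** Under the Sparse Parity Hypothesis, for every $r$ there is a $k$ such that the following holds. No algorithm with running time $O(d^r)$ can, on all Boolean Bayesian networks of in-degree two and all classifiers with $\mathrm{opt}_k=0$, return with probability $2/3$ a set of size at most $d^{0.33}$ and error at most $0.49$. This holds even for networks that admit polynomial-time exact conditional inference.

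## 6 Limitations and Perspectives

Under every probabilistic circuit, near-optimal global explanations can be learned in fixed-parameter time at a polylogarithmic cost in size. Under the Sparse Parity Hypothesis, a cost of this form is unavoidable.

The results have three limitations. First, the constants are large, so they establish the complexity of the problem and do not provide a practical explainer. Second, the lower bounds rest on an average-case assumption. Third, for unstructured circuits and constant $r$, the upper and lower exponents differ by a factor of order $\log\log k$. We do not know whether Theorem 3 extends to all circuits. The obstacle is that the recursive calls of Algorithm 1 depend on the features already chosen, so their results cannot be reused.

## A Technical Appendix: Proofs

### A.1 Balanced Derivations

**Proof of Lemma 1.** Make all product gates binary. A *run* from a gate $u$ moves to one random child at each sum gate and to both children at each product gate. By decomposability, it visits each gate at most once. Given that it visits $v$, the part below $v$ is a fresh run from $v$, independent of the rest. The probability $p(u,v)$ of visiting $v$ can be computed bottom-up.

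We use two kinds of states. The state $\langle u\rangle$ has scope $\mathrm{sc}(u)$ and stands for the distribution of $u$. If $p(u,v)>0$, the state $\langle u,v\rangle$ has scope $\mathrm{sc}(u)\setminus\mathrm{sc}(v)$. It stands for the law of these features in a run from $u$ conditioned on visiting $v$. States with empty scope are omitted. For a state with singleton scope, the law is computed by the same bottom-up recursion. Now consider a state whose scope has size $m\ge2$.

- For $\langle u\rangle$, each run visits exactly one product gate $y$ whose scope is larger than $m/2$ and whose children $y',y''$ have scopes of size at most $m/2$. Use the rule $(\langle u,y\rangle,\langle y'\rangle,\langle y''\rangle)$ with probability $p(u,y)$. All three scopes have size at most $m/2$.
- For $\langle u,v\rangle$, the quantity $|\mathrm{sc}(\cdot)\setminus\mathrm{sc}(v)|$ decreases from $m$ to $0$ along the visited path from $u$ to $v$. It drops from above $m/2$ to at most $m/2$ at exactly one edge $(y,y')$. Here $y$ is a product gate; let $y''$ be its other child. Use the rule $(\langle u,y\rangle,\langle y',v\rangle,\langle y''\rangle)$ with probability $p(u,y)p(y',v)/p(u,v)$. The first two scopes have size at most $m/2$, and the third state is of the first kind.

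In both cases, given $y$, the three parts of the run are independent and have the stated laws. Scope sizes halve at least every two steps, so the depth is $O(\log d)$. There are $O(n^3)$ rules. In a structured circuit, the scopes of $y,y',y''$ are determined by those of $u$ and $v$, so the tree of scopes is fixed. ∎

**Proof of Lemma 2.** For part 1, convexity gives $\Delta(V;J\mid L)\le\Delta(V;J\cup L'\mid L)$. By the triangle inequality this is at most $\Delta(V;L'\mid L)+\Delta(V;J\mid L')$. Replacing $V$ by $V'$ cannot decrease the last term. Part 2 follows from Pinsker's and Jensen's inequalities. For part 3, write

$$\Delta(V;J\mid L)=\mathbb E\,\max\Big\{0,\ 1-\frac{\mathbb P(V\mid X_L)}{\mathbb P(V\mid X_{J\cup L})}\Big\}.$$

The integrand lies in $[0,1]$ and is computable by (O1), so Hoeffding's inequality applies. ∎

**Proof of Lemma 3.** Let $V'$ be an independent copy of $V$. Let $P$ and $P'$ be the conditional laws of $X_J$ at the values $V$ and $V'$. Write $P_I,P'_I$ for their marginals on $I$, and put $e_I=\mathrm{TV}(P_I,P'_I)$. Convexity gives $\Delta(V;J)\le\mathbb E\,e_J$, and the triangle inequality gives $\mathbb E\,e_I\le2\Delta(V;I)$.

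Suppose that both $\pi(V)$ and $\pi(V')$ are contained in $\mathcal J$. Let $B$ range over $\pi(V)$ and $B'$ over $\pi(V')$. Then

$$P=\bigotimes_BP_B\ \approx\ \bigotimes_BP'_B=\bigotimes_{B,B'}P'_{B\cap B'}\ \approx\ \bigotimes_{B,B'}P_{B\cap B'}=\bigotimes_{B'}P_{B'}\ \approx\ \bigotimes_{B'}P'_{B'}=P'.$$

The equalities use the two independence assumptions. Each step marked $\approx$ replaces factors indexed by distinct members of $\mathcal J$, so it costs at most $\sum_{I\in\mathcal J}e_I$ in total variation. Hence $e_J\le3\sum_{I\in\mathcal J}e_I$ in this case. The remaining case has probability at most $2\,\mathbb P[\pi(V)\not\subseteq\mathcal J]$, and there $e_J\le1$. Taking expectations proves the lemma. ∎

### A.2 The Saturation Algorithm

We repeatedly use that $Q\ge c_0k^2\epsilon^{-1}\log n$, which follows from (2).

**Proof of Lemma 4.** Among any family of scopes of measure greater than $\eta$, some feature lies in more than an $\eta$ fraction, by averaging. The greedy hitting set therefore has size $O(\eta^{-1}\log n)\le Q^2$.

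Each derivation gives at most $1/\eta+1\le Q^2$ cells, so each entry has at most $Q^6$ successors. The number of steps is

$$M=\lceil4r\log r/\kappa\rceil\le1+4r\log r+\frac{4r\log r}{\theta\log Q}.$$

The menu thus has at most $2Q^{6M}\le Q^{O(r\log r)}d^{\,24r\log r/\log k}$ entries.

For an entry $\nu$ and a set $J$, let $\mathcal B(\nu,J)$ be the event that some $A(\nu)$-free node carries more than a $1/r$ fraction of $w_\nu(J)$. If $\mathbb P[\mathcal B(\nu,J)]>\xi$, then all $Q^4$ derivations drawn for $\nu$ miss this event with probability at most $e^{-Q^3}$. There are at most $(d+1)^k\le e^Q$ sets $J$. So, except with probability $e^{-Q^2}$ per entry, no such event is missed. Assume this from now on.

Fix a nonempty $J$; the empty set satisfies (3) trivially. Suppose that an entry $\nu$, reached in fewer than $M$ steps, has $w_\nu(J)\le w_\mu(J)$ and violates (3). Then $\mathbb P[\mathcal B(\nu,J)]>\xi$, so some cell $C$ carries a fraction $\varphi>1/r$ of $w_\nu(J)$. Put $\rho=1/(8r)$. We have $\nu_C(a)\ge\rho\,\nu(a)/(2\eta)=Q\nu(a)$ on $C$, and $\nu_C(a)\ge(1-\rho)\nu(a)$ everywhere. Therefore

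$$\frac{w_{\nu_C}(J)}{w_\nu(J)}\le(1-\rho)^{-\theta}\big(1-\varphi(1-Q^{-\theta})\big)\le\exp\Big(\frac{\theta}{4r}-\frac{\kappa}{2r}\Big)\le\exp\Big(-\frac{\kappa}{4r}\Big).$$

Here we used $-\log(1-\rho)\le2\rho$, $\ 1-Q^{-\theta}\ge\kappa/2$ and $\theta\le\kappa$.

Start from $\nu=\mu$ and repeat this step. Either (3) holds at some point, or after $M$ steps we have $w_\nu(J)\le w_\mu(J)/r$. In the latter case the event in (3) is empty. ∎

**Proof of Theorem 1.** We show by induction on $i$ that the output $L^*$ of any call $\mathrm{Saturate}(i,\mu,A,L)$ satisfies

$$\Delta(Z_A;J\mid L^*)\le11^i(i+1)^{|J|}\xi\qquad\text{whenever }|J|\le k\text{ and }w_\mu(J)<r^i.\tag{5}$$

For $i=0$, only $J=\varnothing$ qualifies, and (5) is trivial.

Let $i\ge1$ and fix $J$. Take the entry $\nu$ given by Lemma 4, and put $A'=A\cup A(\nu)$. Let $L'$ be the set $L_\nu$ computed in the last pass through step 2, so that $L'\supseteq L^*\cup A'$. This set was rejected, so $\Delta(Z_A;L'\mid L^*)\le3\xi$. By Lemma 2,

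$$\Delta(Z_A;J\mid L^*)\le3\xi+\Delta(Z_{A'};J\mid L').$$

Condition on a value of $X_{L'}$, and apply Lemma 3 to $V=Z_{A'}$ and the set $J\setminus L'$. Use the partition induced by the maximal $A'$-free nodes, whose blocks are independent by (O2). Take

$$\mathcal J=\{I\subseteq J\setminus L':w_\nu(I)<r^{i-1}\}.$$

An $A'$-free node is also $A(\nu)$-free, and $w_\mu(J)/r<r^{i-1}$. By (3), the probability that some block lies outside $\mathcal J$ is at most $\xi$ on average over $X_{L'}$. Averaging, and applying (5) to the recursive call, we obtain

$$\Delta(Z_{A'};J\mid L')\le2\xi+6\sum_{I\subseteq J}11^{i-1}i^{|I|}\xi=2\xi+6\cdot11^{i-1}(i+1)^{|J|}\xi.$$

Adding $3\xi$ proves (5). For $i=\ell$ and uniform $\mu$, every set of at most $k$ features qualifies, and the bound in (5) is at most $\epsilon/8$.

It remains to bound size and time. Every call has at most $Q+\ell Q^2$ pivots, so the entropy of its latent paths is $Q^{O(1)}$. Each replacement in step 3 has $\Delta(Z_A;L_\nu\mid L)\ge\xi$, and so lowers the conditional entropy of $Z_A$ by at least $2\xi^2$. A call therefore makes $Q^{O(1)}$ passes, whatever the size of $L$.

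If $N_i$ bounds the number of features added at level $i$, then $N_0=0$ and $N_i\le Q^{O(1)}(Q^2+N_{i-1})$. This gives $N_\ell=Q^{O(\ell)}$. Since $\ell\le3\log k/\log r$, the total number of calls is at most

$$\big(Q^{O(r\log r)}d^{\,24r\log r/\log k}\big)^{\ell}\le Q^{O(r\log k)}d^{\,72r}.$$

Each menu entry and each estimate takes time $\mathrm{poly}(n,Q)$, when estimates are computed with failure probability $e^{-Q^2}$. ∎

### A.3 The Circuit Explanation Algorithm

**Proof of Lemma 5.** Put $\Gamma=(Z_A,X_L)$ and enumerate $K$ as $a_1,a_2,\dots$. Let $S_{t,i}$ be the choice at depth $t$ on the branch of $a_i$, or a blank symbol if that branch is shorter. Let $U_{t,i}$ consist of $\Gamma$ and all $S_{t',i'}$ with $(t',i')$ lexicographically before $(t,i)$. The variables $S_{t,i}$ determine $X_K$, and gains telescope, so

$$G(X_K\mid\Gamma)\le\sum_i\sum_{t<H}G(S_{t,i}\mid U_{t,i}).\tag{6}$$

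Fix $t$ and $i$, and write $S,U$ for $S_{t,i},U_{t,i}$. Then $G(S\mid U)=\mathbb E\,\gamma(U)$, where $\gamma(u)$ is the variance of $\mathbb E[Y\mid U,S]$ given $U=u$. For a fixed marking, let $T$ denote the choices that $R$ reveals when its depth is $t$, and put

$$D=\mathbb E[Y\mid\Gamma,T,S]-\mathbb E[Y\mid\Gamma,T].$$

Consider a value $u$ with $\gamma(u)>0$. It determines the nodes of depth $t$ on the branches of $K$. The node $v$ of $a_i$ exists and differs from those of $a_1,\dots,a_{i-1}$, since otherwise $u$ would determine $S$. Call the marking *good for $u$* if the states of these earlier nodes are marked and the state of $v$ is not. Distinct nodes of equal depth have distinct states. The marking is therefore good with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$.

For a good marking, the event $\{U=u\}$ is determined by $(\Gamma,T)$. Moreover, on this event $T$ involves no choice in the subtree of $v$. By (O2), $T$ is independent of $S$ given $U=u$. Consequently,

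$$\mathbb E[D\mid U=u,S]=\mathbb E[Y\mid U=u,S]-\mathbb E[Y\mid U=u],$$

and Jensen's inequality gives $\mathbb E[D^2\mid U=u]\ge\gamma(u)$. Averaging over $u$ and over the marking, the mean of $G(S\mid\Gamma,T)=\mathbb E[D^2]$ is at least $G(S\mid U)/(ek)$.

Finally, $S_{t,i}$ is a function of $(Z_{a_i},X_{a_i})$, and $R$ uses each depth with probability $1/H$. Hence

$$\mathrm{Inf}_{a_i}(A,L)\ge\frac1{ekH}\sum_{t<H}G(S_{t,i}\mid U_{t,i}).$$

Summing over $i$ and using (6) proves the lemma. ∎

**Proof of Lemma 6.** Let $g=\mathbb E[Y\mid Z_A,X_L]$. Since $\mathbb E[g\mid X_L]=\mathbb E[Y\mid X_L]$,

$$\mathbb E[Y\mid X_{K\cup L}]-\mathbb E[Y\mid X_L]=\mathbb E[Y-g\mid X_{K\cup L}]+\big(\mathbb E[g\mid X_{K\cup L}]-\mathbb E[g\mid X_L]\big).$$

The first term is a conditional expectation of $\mathbb E[Y\mid Z_A,X_{K\cup L}]-g$. Its second moment is therefore at most $G(X_K\mid Z_A,X_L)$.

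Given $X_L$, the variable $g$ is a function of $Z_A$ with values in $[-1,1]$. The second term is thus bounded by $2$ in absolute value, and its mean absolute value is at most $2\Delta(Z_A;K\mid L)$. Its second moment is at most $4\Delta(Z_A;K\mid L)$. The inequality $(x+y)^2\le2x^2+2y^2$ completes the proof. ∎

**Proof of Theorem 2.** First suppose that all menus are correct and all estimates are accurate. Adding a pivot $a$ puts $Z_a$ into $Z_A$ and, at the next step, $X_a$ into $X_L$. This raises $\mathcal E(Z_A,X_L,R)$ by at least $\mathrm{Inf}_a(A,L)\ge\zeta$. Hence Algorithm 2 adds at most $1/\zeta\le Q$ pivots. By Theorem 1, its output has size $Q^{O(\ell)}$ and its running time is $Q^{O(r\log k)}n^{O(r)}$.

At termination, every influence is at most $3\zeta$. Let $|K|\le k$. Lemma 5 gives $G(X_K\mid Z_A,X_L)\le3ek^2H\zeta=\epsilon/2$, and Theorem 1 gives $\Delta(Z_A;K\mid L)\le\epsilon/8$. By Lemma 6, $G(X_K\mid X_L)\le2\epsilon$. By (4),

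$$\mathsf{err}(L)\le\mathsf{err}(K\cup L)+\epsilon\le\mathsf{err}(K)+\epsilon.$$

Now compute each estimate from fresh samples, with failure probability $e^{-Q^2}$. Until the first failure, the number of estimates and menu entries is at most $Q^{O(r\log k)}n^{O(r)}=e^{O(Q\log Q)}$. For large $c_0$, a union bound shows that a run succeeds with probability at least $2/3$.

To reach confidence $1-\delta$, make $O(\log(2/\delta))$ runs with accuracy $\epsilon/2$, and abort any run that exceeds the bounds on time or size. Estimate the error of each output within $\epsilon/4$ and return the best one.

The bounds involving $F$ follow from (2) and the inequality $(\log n)^a\le a^an$ for $a\ge1$. ∎

**Proof of Corollary 1.** Take $r=2$. If $2c_0/\xi\le\log n$, then $Q\le\log^2n$ and Theorem 2 gives the claim. Otherwise $n$ is bounded by a function of $k$ and $\epsilon$. In that case, estimate the error of every set of size at most $k$ within $\epsilon/2$, and return the best one. Its size is at most $k\le(\log n)^{O(\log k)}$. ∎

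### A.4 Structured Circuits

**Proof of Theorem 3.** By Lemma 1, the scopes form a fixed tree of height less than $H$ and arity at most three. We denote a node by its scope $C$, and write $\bar C=[d]\setminus C$. Given the state at this node, $X_C$ and $X_{\bar C}$ are independent. Their mutual information is therefore $O(\log n)$.

*Simulation.* For $J,L\subseteq C$, say that $L$ *simulates $J$ at $C$ within $\tau$* if some randomized map $\sigma$ makes the law of $(Y,X_{\bar C},\sigma(X_L))$ $\tau$-close in total variation to that of $(Y,X_{\bar C},X_J)$. Simulation at $C$ is transitive, with errors adding.

Simulations also combine across nodes. Suppose that the nodes $C_j$ partition $C$, and that $L_j\subseteq C_j$ simulates $J\cap C_j$ at $C_j$ within $\tau_j$. Then $\bigcup_jL_j$ simulates $J$ at $C$ within $\sum_j\tau_j$. To see this, replace the blocks $X_{J\cap C_j}$ by their simulations one at a time. When block $j$ is replaced, all other coordinates are a randomized function of $(Y,X_{\bar C_j})$, so this step costs at most $\tau_j$.

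*Algorithm.* Set

$$b=\lceil\sqrt{\log k}\rceil+1,\qquad g=\lceil H/b\rceil,\qquad\lambda=\lfloor\log_bk\rfloor+b,\qquad\tau=\frac{\epsilon}{8k\lambda}.$$

Note that $\lambda=O(\log k/\log\log k)$. A *cut* of $C$ is obtained from $\{C\}$ by at most $bg$ steps, each replacing an internal node by its children. A cut has at most $2bg+1$ nodes. It is described by one bit for each of the at most $3bg+1$ nodes encountered. Since $bg\le H+b=O(\log d)$, there are $d^{O(1)}$ cuts.

We compute sets $L(C,i)\subseteq C$ for $i=0,\dots,\lambda$. At a leaf, $L(C,i)=C$. At an internal node, $L(C,0)=\varnothing$. For $i\ge1$, each cut of $C$ gives a candidate set $B=\bigcup_{C'}L(C',i-1)$, where $C'$ ranges over the cut.

Start from $L=\varnothing$. For each candidate $B$, estimate $\Delta(X_{\bar C};B\mid L)$ within $\tau$ and $G(X_B\mid X_{L\cup\bar C})$ within $\tau^2$. If the first estimate is at least $2\tau$ or the second is at least $2\tau^2$, add $B$ to $L$ and examine all candidates again. When no candidate qualifies, set $L(C,i)=L$. The output is $L([d],\lambda)$.

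*Size and time.* Consider the mutual information between $X_L$ and $X_{\bar C}$, plus $\mathcal E(X_{L\cup\bar C})$. This sum is $O(\log n)$, and each addition raises it by at least $\tau^2$. Hence there are $O(\tau^{-2}\log n)$ additions. Each stage multiplies the size bound by $O(bg\,\tau^{-2}\log n)$, so the output has size $(k\epsilon^{-1}\log n)^{O(\lambda)}$. There are polynomially many estimates, and all of them can be made accurate with probability $1-\delta$ in polynomial time.

*Correctness.* When the loop stops, every candidate $B$ satisfies

$$\Delta\big((Y,X_{\bar C});B\mid L\big)\le\Delta(X_{\bar C};B\mid L)+\Delta(Y;B\mid L\cup\bar C)\le3\tau+\tfrac12\sqrt{3\tau^2}\le4\tau.$$

The first step is the triangle inequality for the laws of $X_B$. The second uses Cauchy–Schwarz and $Y\in\{-1,+1\}$. By sampling $X_B$ conditionally on $X_L$, we see that $L(C,i)$ simulates every candidate at $C$ within $4\tau$.

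For nonempty $J\subseteq C$, define

$$\mathrm{rank}(C,J)=\lfloor\log_b|J|\rfloor+\lceil\mathrm{height}(C)/g\rceil.$$

We claim that if this rank is at most $i$, then $L(C,i)$ simulates $J$ at $C$ within $4\tau i|J|$. At a leaf the simulation is exact for every $i$. An internal node has rank at least $1$, and we argue by induction on $i$.

Expand every internal node at distance less than $g$ below $C$, including $C$ itself, that contains more than $|J|/b$ elements of $J$. Fewer than $b$ nodes are expanded at each distance, so the result is a cut. A node $C'$ of this cut is a leaf, or contains at most $|J|/b$ elements of $J$, or has height at most $\mathrm{height}(C)-g$. In the last two cases, if $J\cap C'$ is nonempty, then $\mathrm{rank}(C',J\cap C')\le i-1$. By induction, the candidate of this cut simulates $J$ at $C$ within $4\tau(i-1)|J|$. Transitivity proves the claim.

At the root, every nonempty $K$ with $|K|\le k$ has rank at most $\lambda$. The output $L$ therefore simulates $K$ within $\epsilon/2$, through some map $\sigma$. Let $\psi(X_K)=\mathbb E[Y\mid X_K]$. The function $2y\psi-\psi^2$ takes values in $[-3,1]$, so

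$$\mathcal E(X_L)\ge\mathbb E\big[2Y\psi(\sigma(X_L))-\psi(\sigma(X_L))^2\big]\ge\mathcal E(X_K)-2\epsilon.$$

The first inequality holds because conditional expectation minimizes squared error. Equation (4) concludes the proof. ∎

### A.5 Lower Bounds

**Proof of Theorem 4.** Let $q=crh$ for a large integer $c$, and take an instance of the sparse parity problem with $s=\lceil\sqrt m\rceil$ examples. With probability $1-o(1)$, under either kind of labeling, the points are distinct and each label occurs at least $s/3$ times. We reject if this fails.

*Construction.* Take the complete $m$-ary tree of height $h$ and give its root a uniform bit. An internal node with bit $\beta$ picks a uniform example with label $\beta$, and passes the $m$ coordinates of that example to its children as their bits. The features are the bits at the $m^h$ leaves.

This distribution is a structured circuit of size $n=O(sm^h)$. It has one sum gate for each internal node and bit, and one chain of product gates for each internal node and example. Since the points are distinct, the bits of the children determine the bit of the parent. The classifier $f$ decodes the root bit in this way, and returns $+1$ if decoding fails. It can be evaluated in time $O(n)$.

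*Parity labels.* The bit of each internal node is the parity of the bits of $q$ of its children. Hence $q^h\le k$ leaves determine $Y$, and $\mathrm{opt}_k=0$.

*Random labels.* Let $N=\lfloor\frac14\log_2m\rfloor$ and $\gamma=m^{-0.1}$. Given the labels, each label class consists of independent uniform points. By Hoeffding's inequality, the frequency of a fixed event in a class of size at least $s/3$ deviates from its probability by more than $\gamma$ with probability at most $2\exp(-\frac23m^{0.3})$. At most $(m+1)^N2^{m^{1/4}}$ events depend on at most $N$ coordinates. So, with probability $1-o(1)$, every set of at most $N$ coordinates is $\gamma$-close to uniform in both classes. Assume this.

Fix a set $L$ of leaves, and let $L_v$ be its part below a node $v$ of height $t$. We claim that if $|L_v|<N^t$, then the laws of $X_{L_v}$ given the two values of the bit of $v$ are within $4^t\gamma|L_v|$ of each other.

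This is trivial if $L_v$ is empty, which covers $t=0$. Otherwise, call a child $u$ of $v$ *heavy* if $|L_u|\ge N^{t-1}$. There are fewer than $N$ heavy children. Modify the process by giving bit $0$ to all other children. By induction, this changes each of the two laws by at most $4^{t-1}\gamma|L_v|$. After the modification, the bit of $v$ acts only through the bits of the heavy children, so the two laws are within $2\gamma$. The total distance is at most $2\cdot4^{t-1}\gamma|L_v|+2\gamma\le4^t\gamma|L_v|$, as claimed.

At the root, this distance equals $\mathbb E\,|\mathbb E[Y\mid X_L]|$, which is at least $\mathcal E(X_L)$. Thus every $L$ with $|L|<N^h$ has $\mathcal E(X_L)\le(4N)^h\gamma=o(1)$, and so $\mathsf{err}(L)\ge\frac12-o(1)$.

*The distinguisher.* Run the assumed algorithm within its time bound, and let $L$ be its output. Estimate $\mathsf{err}(L)$ within $0.001$, with failure probability $0.01$. Accept if $|L|<N^h$ and the estimate is at most $0.495$.

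Since $\log n=O(\log m)$, a size of $o((\log n)^h)$ is below $N^h$ for large $m$. We therefore accept parity labels with probability at least $2/3-0.01-o(1)$, and random labels with probability at most $0.01+o(1)$. The total time is $n^{O(r)}=m^{O(rh)}$. For large $c$ this is $O(m^{\alpha q})$, contradicting the hypothesis. ∎

**Proof of Proposition 1.** Let $(z^j,y^j)$, $j\le s=\lceil\sqrt m\rceil$, be the examples. The network has $s$ independent uniform root bits $U_1,\dots,U_s$. For each $i\le m$, a chain of $s$ nodes of in-degree at most two computes $\sum_jz^j_iU_j$ modulo $2$. All $d=s(m+1)$ nodes are features. Each is a linear form in $U$, so exact conditional inference reduces to Gaussian elimination. Let $f=(-1)^{\sum_jy^jU_j}$ and $k=q$.

With parity labels, the last nodes of $q$ chains determine $f$, so $\mathrm{opt}_k=0$.

With random labels, the vector $y=(y^j)_j$ is uniform and independent of the network. At most $(d+1)^{d^{0.33}}=2^{o(s)}$ linear forms are sums of at most $d^{0.33}$ features. With probability $1-o(1)$, the form given by $y$ is not among them. In that case $Y$ is uniform and independent of $X_L$ for every $|L|\le d^{0.33}$, so $\mathsf{err}(L)=1/2$.

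Checking the size and the error of the output, as above, gives a distinguisher with running time $m^{O(r)}$. For large $q$, this contradicts the hypothesis. ∎
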